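# Optimal Reduction of the Maximum Predictive Risk by Priors Independent of the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far a prior that may not depend on the sample size $N$ can lower the maximum Kullback–Leibler risk of a Bayesian predictive density. The data and the target follow two regular models with bounded smooth log-likelihoods and a common $d$-dimensional parameter in a compact convex set. The maximum is taken over a compact set of interior points, on which the leading term of the risk has a unique nondegenerate interior maximum. The prior is any probability measure with full support.

For $d=1$, a reduction $g_N/N$ with $g_N\ge0$ nonincreasing can be maintained for all large $N$ if and only if $\sum g_N^{3/2}<\infty$. Thus the critical order is $N^{-5/3}$. For $d=2$, the best order is $N^{-3/2}/\log N$, and we find the exact constant. For $d\ge3$, the order is $N^{-3/2}$. The constant is then bounded in terms of an anisotropic Hardy constant, and the bound is attained when the anisotropy is small. The one-dimensional criterion also holds in the binomial subminimax problem.

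## 1 Introduction

Suppose that $x_1,\dots,x_N$ are drawn independently from $p(x|\theta)$, and that an independent variable $y$ with density $q(y|\theta)$ is to be predicted. A prior $\pi$ gives the Bayesian predictive density $q_\pi$, whose risk is

$$R_N(\theta,\pi)=\mathrm E_\theta\int q(y|\theta)\log\frac{q(y|\theta)}{q_\pi(y|x_1,\dots,x_N)}\,dy .$$

For a smooth positive prior, the leading term of the risk is $V(\theta)/(2N)$. Here $V=\operatorname{tr}(I^{-1}J)$, and $I$ and $J$ are the Fisher information matrices of $p$ and $q$. For a set $K$ of parameters, we define the *gain* of $\pi$ by

$$G_N(\pi)=\frac{\max_K V}{2N}-\sup_{\theta\in K}R_N(\theta,\pi).$$

Yano and Komaki (2014) studied the case where $V$ has a unique maximum point. Their priors involve a factor $f(\theta)^{\sqrt N}$, where $\log f$ solves an Eikonal equation. The resulting gain is $(a_1+\dots+a_d)N^{-3/2}+O(N^{-2})$, where the $a_i$ describe the curvature of $V$ at its maximum. They also observed that smooth priors independent of $N$ gain only $O(N^{-2})$. The same contrast occurs in the binomial problem of Hodges and Lehmann (1950).

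A prior that changes with $N$ has a practical drawback: the posterior after $N+1$ observations is not the Bayes update of the posterior after $N$. We therefore ask what can be gained by one prior, used for every $N$, when no smoothness is required of it. Under the conditions of Section 2, the answers are as follows.

- For $d=1$, the attainable gains are characterized by a series test. In particular, $N^{-5/3}(\log N)^{-b}$ is attainable if and only if $b>2/3$.
- For $d=2$, the largest value of $\liminf N^{3/2}(\log N)\,G_N(\pi)$ is $4\sqrt{a_1a_2}$.
- For $d\ge3$, a gain of order $N^{-3/2}$ is attainable. Its constant is at most $2\sqrt H$, where $H$ is a Hardy constant, and equality holds for nearly equal $a_i$.

Several lines of work are related. The connection between second-order minimaxity and Schrödinger operators goes back to Levit (1985) and Bickel (1981); see Sudijono, Dobriban, and Tchetgen Tchetgen (2026) for a recent instance. There the procedure is chosen separately for each $N$. We borrow from this theory the step of integrating a risk inequality against a squared test function.

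Our constructions use the superharmonicity method of Stein (1981), which Komaki (2006, 2015) developed for prediction to obtain pointwise improvements of order $N^{-2}$. The dependence on dimension recalls Brown (1971). Watanabe and Roos (2015) proved that horizon-independent strategies cannot be asymptotically minimax for multinomial coding regret, which is a different criterion. We know of no earlier determination of the attainable gains in dimensions one and two.

The main idea is that each distance from the maximum point is critical for its own sample size. A fixed prior must meet all of these constraints simultaneously. We show that, after a correction common to all priors, its scaled bias is nearly independent of $N$ in a weak sense. This allows risk inequalities for different sample sizes to be joined into one inequality of Hardy type.

## 2 Notations and conditions

We impose two conditions.

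**(C1)** The set $\Theta\subset\mathbb R^d$ is compact and convex. The densities $p$ and $q$ are taken with respect to probability measures. On a neighborhood of $\Theta$, the functions $\log p$ and $\log q$ are smooth in $\theta$, and they and each of their derivatives are bounded uniformly in $x$, $y$, and $\theta$. On $\Theta$, the model $p$ is identifiable, and $I$ and $J$ are positive definite.

**(C2)** The set $K$ is a compact subset of the interior of $\Theta$. The maximum of $V$ over $K$ is attained at a single point. This point is interior to $K$, and the Hessian of $V$ is negative definite there.

A *fixed prior* is a Borel probability measure with support $\Theta$ that does not depend on $N$. It need not have a density.

Let $A=I^{-1}JI^{-1}$, the inverse of the predictive metric of Komaki (2015), and write $|v|_A^2=v^\top Av$. We choose affine coordinates in which the maximum point is $0$, the matrix $A(0)$ is the identity, and

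$$P(\theta):=V(0)-V(\theta)=Q(\theta)+O(|\theta|^3),\qquad Q(\theta)=\sum_i a_i^2\theta_i^2,\quad a_i>0 .$$

Then $P(\theta)\asymp|\theta|^2$ on $K$.

We write $\mathrm E$ for expectation under $\theta$, and $\langle\cdot\rangle$ for the posterior mean of a function of the parameter $t$. Put

$$\ell_N(t)=\sum_{k\le N}\log\frac{p(x_k|t)}{p(x_k|\theta)},\qquad z=\frac1N I^{-1}\nabla\ell_N(\theta),\qquad e=\langle t-\theta\rangle,\qquad \xi=e-z .$$

The following functions of $\theta$ will be used:

$$w_N=NI\,\mathrm E[\xi],\qquad T_N=N^2\,\mathrm E[\xi^\top J\xi],\qquad \Lambda_N=-\mathrm E\log\int e^{\ell_N(t)}\pi(dt).$$

Jensen's inequality gives $|w_N|_A^2\le T_N$. By the chain rule, $\Lambda_{N+1}-\Lambda_N$ is the risk for predicting $x_{N+1}$.

The symbol $\tilde O(b)$ means $O(b\log^CN)$ for some $C$, uniformly in $\theta\in K$. Constants may depend on the models and the prior. We set $\rho=N^{-1/2}\log^2N$.

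For $d\ge3$, define

$$H=\min_\omega\frac{\int_{S^{d-1}}\{|\nabla\omega|^2+\frac{(d-2)^2}4\omega^2\}}{\int_{S^{d-1}}\omega^2/Q}.$$

The minimizer is smooth, positive, and unique up to a factor. The function $u(\theta)=|\theta|^{1-d/2}\omega(\theta/|\theta|)$ solves $-\Delta u=Hu/Q$ away from the origin. The number $H$ is the best constant in the Hardy inequality $\int|\nabla\psi|^2\ge H\int\psi^2/Q$; see Terracini (1996).

## 3 Gains attainable by fixed priors

We proceed in three stages. We expand the risk without assuming that the prior is smooth, derive a Hardy-type inequality from the expansion, and then construct priors that match the inequality.

**Theorem 3.1.** *Assume (C1), and let $K$ be a compact subset of the interior of $\Theta$.*

*(i) Let $\pi$ be a fixed prior for which $NR_N(\theta,\pi)$ is bounded over $N$ and $\theta\in K$. Then*

$$N\{2NR_N-V\}=2\operatorname{div}(Aw_N)+T_N+\tilde O(1+T_N^{1/2}),\tag{1}$$

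$$\Lambda_{N+1}-\Lambda_N=\frac d{2N}+\frac1{N^2}\left\{\operatorname{div}(I^{-1}w_N)+\tilde O(1+T_N)\right\},\tag{2}$$

$$w_N=-\nabla\Lambda_{N+1}+c(\theta)+\tilde O\big(N^{-1/2}(1+T_N^{1/2})\big),\tag{3}$$

*where $c(\theta)$ depends neither on $N$ nor on $\pi$.*

*(ii) Let $\pi$ have density proportional to $h$ on $\Theta$. Suppose that $h$ is bounded below by a positive constant on $\mathbb R^d$, is constant outside a compact subset of the interior of $\Theta$, and has an integrable weak gradient. Let $\varphi$ be the normal density with mean zero and covariance $I(\theta)^{-1}/N$, and put $m=\varphi*h$. Suppose that $\varphi*|\nabla h|\le\beta m$ on $\{|x-\theta|\le\rho\}$, where $1\le\beta=\tilde O(\sqrt N)$. Then*

$$2NR_N=V-\frac1N\mathrm E\big[\Gamma_A(\theta+z);\,|z|\le\rho/2\big]+\tilde O(\beta/N),\tag{4}$$

*where $\Gamma_A=-2\operatorname{tr}(A\nabla^2m)/m+|\nabla\log m|_A^2$ and $A=A(\theta)$.*

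We defer the proof to the Appendix. In the rest of this section, (C1) and (C2) are in force.

**Theorem 3.2.** *Let $\pi$ be a fixed prior, and let $g_N\ge0$ satisfy*

$$2NG_N(\pi)\ge g_N-O(N^{-1})\quad\text{for all large }N.\tag{5}$$

*Then $g_N=O(N^{-1/2})$.*

*Moreover, for each $B\ge1$ and $\varepsilon\in(0,1)$, there are $r_*>0$ and $C$ with the following property. Let $\psi$ be smooth with compact support. Let $\chi_j\ge0$ be finitely many smooth functions whose sum is one where $\psi\neq0$. Suppose that radii $r_j\le r_*$ and integers $N_j$ satisfy these conditions:*

*(A1) The support of $\chi_j$ lies in $\{|\theta|\le Br_j\}$, and $|\nabla^k\chi_j|\le Br_j^{-k}$ for $k\le3$. Each interval $[r,2r]$ contains at most $B$ of the radii. If the supports of $\chi_j$ and $\chi_l$ meet, then $r_j\le Br_l$.*

*(A2) On the support of $\chi_j$, we have $|\nabla^k\psi^2|\le Br_j^{-k-(d-2)_+}\log(1/r_j)$ for $k\le2$.*

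*(A3) $r_j^{-\alpha}\le N_j\le Br_j^{-4}$, where $\alpha=29/10$ for $d=1$ and $\alpha=7/2$ for $d\ge2$.*

*Then*

$$\sum_j\int\chi_j\psi^2N_j(g_{N_j}-P)\,d\theta\le\frac4{1-\varepsilon}\int|\nabla\psi|_A^2\,d\theta+C.\tag{6}$$

*Proof.* By (5), Theorem 3.1(i) applies. Combining (1) and (5), we obtain on $K$

$$n(g_n-P)\le-2\operatorname{div}(Aw_n)-(1-\varepsilon)T_n+\tilde O(1).\tag{7}$$

First, we bound $T_n$ on small balls. Multiply (7) by the square of a cutoff that equals one on $\{|\theta|\le s\}$ and vanishes outside $\{|\theta|\le2s\}$. Integrate by parts and use $|w_n|_A^2\le T_n$. This gives

$$ng_n+s^{-d}\int_{|\theta|\le s}T_n\le C(s^{-2}+ns^2)+\tilde O(1).\tag{8}$$

The choice $s=n^{-1/4}$ proves $g_n=O(n^{-1/2})$.

Let $r$ be small, let $cr^{-\alpha}\le n\le Cr^{-4}$, and let $\bar T_n$ be the average of $T_n$ over $\{|\theta|\le Br\}$. We use (8) with $s=Br$ when $d\ge2$. When $d=1$, we take for $s$ a multiple of $n^{-1/4}$ exceeding $Br$. The result is

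$$\bar T_n\le Cr^{-2}\quad(d\ge2),\qquad \bar T_n\le Cn^{1/4}r^{-1}\quad(d=1).\tag{9}$$

Second, we compare two sample sizes $N<N'$ in this range. Let $F$ be a vector field supported in $\{|\theta|\le Br\}$, with $|\nabla^kF|\le r^{-k}$ for $k\le2$. We claim that

$$\Big|\int F\cdot(w_{N'}-w_N)\Big|\le Cr^{d+1/30}.\tag{10}$$

By (3), the integral equals $\int(\operatorname{div}F)(\Lambda_{N'+1}-\Lambda_{N+1})$, apart from the two remainders. Insert (2). The terms $d/(2n)$ vanish because $\int\operatorname{div}F=0$. We integrate the divergence terms by parts once more. Up to a power of $\log(1/r)$, the left side of (10) divided by $r^d$ is then at most

$$\sum_{n=N+1}^{N'}\frac{r^{-2}\bar T_n^{1/2}+r^{-1}(1+\bar T_n)}{n^2}+\max_{n\in\{N,N'\}}\frac{1+\bar T_n^{1/2}}{\sqrt n}.$$

For $d\ge2$, (9) bounds this by $C(r^{-3}N^{-1}+r^{-1}N^{-1/2})\le Cr^{1/2}$. For $d=1$, the bound is

$$C\big(r^{-5/2}N^{-7/8}+r^{-2}N^{-3/4}+r^{-1/2}N^{-3/8}\big)\le Cr^{3/80}.$$

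Since $3/80>1/30$, claim (10) follows.

Finally, multiply (7), taken at $n=N_j$, by $\chi_j\psi^2$. Integrate and sum over $j$. For every vector $w$,

$$4\psi\nabla\psi\cdot Aw-(1-\varepsilon)\psi^2|w|_A^2\le\frac4{1-\varepsilon}|\nabla\psi|_A^2 .$$

This gives the main term of (6). By (A1) and (A2), the $\tilde O(1)$ terms have a bounded sum. The remaining term is

$$2\sum_j\int\psi^2\nabla\chi_j\cdot Aw_{N_j}=2\sum_{j,l}\int\psi^2\chi_l\nabla\chi_j\cdot A(w_{N_j}-w_{N_l}).$$

Here we used $\sum\chi_l=1$ and $\sum\nabla\chi_j=0$ where $\psi\ne0$. By (10), each nonzero summand is

$$O\big(r_j^{\,d-1-(d-2)_++1/30}\log(1/r_j)\big).$$

The exponent is positive, and each dyadic scale contributes a bounded number of summands. Hence this term is also bounded. ∎

**Remark 3.1.** The comparison (10) relies on the use of the same prior at all sample sizes. For priors depending on $N$, inequality (7) can be tested only at one sample size at a time. That leads to the lowest eigenvalue of a harmonic oscillator, and hence to the constant $\sum a_i$.

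We now characterize the attainable gains in dimension one.

**Theorem 3.3.** *Let $d=1$, let $g_N\ge0$ be any sequence, and put $g_N^*=\sup_{n\ge N}g_n$. There is a fixed prior with $2NG_N(\pi)\ge g_N$ for all large $N$ if and only if*

$$\sum_N(g_N^*)^{3/2}<\infty.\tag{11}$$

*Condition (11) is necessary even for (5). When it holds, the prior can be chosen with a positive, continuously differentiable density.*

*Proof.* First, assume (5). Put $r_j=2^{-j}$, and choose $b$ such that $P\le br_j^2$ on $\{|\theta|\le2r_j\}$ for all large $j$. Let $n_j$ be the largest $n$ with $g_n\ge2br_j^2$, and let $n_j=0$ if there is none. Theorem 3.2 gives $n_j\le Cr_j^{-4}$. Define

$$N_j=\max\{n_j,\lceil r_j^{-29/10}\rceil\}.$$

Considering the two cases in this maximum, we find

$$N_j(g_{N_j}-P)\ge bn_jr_j^2-Cr_j^{-9/10}\qquad\text{for }|\theta|\le2r_j.$$

Fix a large $j_0$ and a cutoff $\psi$ that is supported in $\{|\theta|<r_{j_0}\}$ and equals one near zero. Take a dyadic partition of unity with $\chi_j$ supported in $\{r_j/2\le|\theta|\le2r_j\}$, for $j\ge j_0$. For $j_1>j_0$, merge all pieces with $j\ge j_1$ into one smooth piece covering the origin, and give it the index $j_1$.

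Conditions (A1)–(A3) hold uniformly in $j_1$. Since $\sum r_j^{1/10}<\infty$, inequality (6) yields $\sum_jn_jr_j^3<\infty$. But $n_j$ is the number of $N$ with $g_N^*\ge2br_j^2$. Grouping the terms of (11) by their dyadic size therefore proves (11).

Second, assume (11). We may replace $g_N$ by $g_N^*+N^{-3/4}$, which is nonincreasing and still satisfies (11). For a large constant $\kappa$, put

$$f(t)=\kappa\sum_ng_n\,1\{t^2\le\kappa g_n\}.$$

Then $\int f=2\kappa^{3/2}\sum g_n^{3/2}<\infty$, and $f$ is bounded outside each neighborhood of zero. Also,

$$f(t)\ge\kappa Ng_N\qquad\text{for }t^2\le\kappa g_N.\tag{12}$$

Define

$$h(t)=2-\zeta(t)\int_0^{|t|}\!\!\int_0^sf(v)\,dv\,ds,$$

where the cutoff $\zeta$ equals one near zero and has support so small that $1\le h\le2$. The function $h$ is continuously differentiable. We have $h''=-f$ near zero, and $h''$ is bounded elsewhere. Thus (4) holds with $\beta$ constant, and $m''\le C$ everywhere.

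If $\theta\in K$ and $\theta^2\ge\kappa g_N/4$, then (4) gives

$$2NR_N\le V(0)-c\kappa g_N+\tilde O(N^{-1}),$$

where $c>0$ does not depend on $\kappa$.

If $\theta^2\le\kappa g_N/4$, note that $\rho=o(\sqrt{g_N})$. By (12), $m''(\theta+z)\le-\kappa Ng_N/2+C$ for $|z|\le\rho/2$. Hence (4) gives a bound of the same form.

Take $c\kappa\ge2$. Since $g_N\ge N^{-3/4}$, the remainder is absorbed for large $N$. ∎

**Remark 3.2.** Suppose that $d=1$ and that a fixed prior has $G_N(\pi)\ge0$ for all large $N$. Applying (11) to $g_N=2NG_N(\pi)$ shows that $G_N(\pi)=o(N^{-5/3})$ along the whole sequence. Consequently, a prior that gains a positive multiple of $N^{-5/3}$ infinitely often must also have a negative gain infinitely often.

The higher dimensions are covered by the next two theorems, which we prove together. Put $L(\theta)=\log(1/|\theta|)$.

**Theorem 3.4.** *Let $d=2$. Then*

$$\max_{\pi\ \mathrm{fixed}}\ \liminf_{N\to\infty}N^{3/2}(\log N)\,G_N(\pi)=4\sqrt{a_1a_2}.$$

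*The maximum is attained by a density that is proportional, near the origin, to $L+\omega(\phi)/L$. Here $\phi$ is the polar angle, and $\omega$ is a periodic solution of*

$$1-2\omega''(\phi)=\frac{a_1a_2}{Q(\cos\phi,\sin\phi)}.\tag{13}$$

The right side of (13) has mean one, so a periodic solution exists.

**Theorem 3.5.** *Let $d\ge3$. Then*

$$(d-2)\min_ia_i\le\sup_{\pi\ \mathrm{fixed}}\ \liminf_{N\to\infty}N^{3/2}G_N(\pi)\le2\sqrt H .$$

*Let $m_*$ be the convolution of $u^2$ with the normal density of mean zero and covariance $I(0)^{-1}$. If $\Delta\sqrt{m_*}<0$ everywhere, the upper bound is attained by a density proportional to $u^2$ near the origin. This is the case when $\max a_i\le(1+\delta)\min a_i$, where $\delta>0$ depends only on $d$ and the eigenvalues of $I(0)$.*

*Proof of Theorems 3.4 and 3.5.* For $d=2$, put $\lambda(\theta)=L(\theta)$, $\lambda_N=\frac14\log N$, and $H=a_1a_2/4$. For $d\ge3$, put $\lambda=\lambda_N=1$. Both theorems compare $\liminf\lambda_NN^{3/2}G_N$ with $2\sqrt H$.

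First, we prove the upper bound. Suppose that (5) holds with $g_N=\gamma/(\lambda_N\sqrt N)$ for some $\gamma>0$. We must show that $\gamma\le4\sqrt H$.

Take the product of a translation-invariant partition of unity in $\log|\theta|$ and a partition of unity on the sphere, both of mesh $\eta$. Choose $\theta_j$ in the support of each piece $\chi_j$, and put

$$r_j=|\theta_j|,\qquad N_j=\Big\lceil\Big\{\frac{\gamma}{2\lambda(\theta_j)Q(\theta_j)}\Big\}^2\Big\rceil .$$

For small $r_j$, conditions (A1) and (A3) hold. Also $\lambda_{N_j}/\lambda(\theta_j)\to1$ as $r_j\to0$. If $\eta$ and $r_j$ are small enough, then on the support of $\chi_j$

$$N_j(g_{N_j}-P)\ge(1-\varepsilon)\frac{\gamma^2}{4\lambda^2Q}.$$

For $\psi$ satisfying (A2) and supported in a small punctured ball, (6) now gives

$$(1-\varepsilon)\frac{\gamma^2}4\int\frac{\psi^2}{\lambda^2Q}\le\frac{4(1+\varepsilon)}{1-\varepsilon}\int|\nabla\psi|^2+C.\tag{14}$$

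Let $\zeta$ be a nonzero smooth function with compact support in $(1,2)$, and let $\tau\to\infty$.

For $d\ge3$, take $\psi=u\,\zeta(L/\tau)$. Then $\int\psi^2/Q\asymp\tau$, and the equation for $u$ gives

$$\int|\nabla\psi|^2=H\int\psi^2/Q+O(1/\tau).$$

For $d=2$, take $\psi=\sqrt L\,\zeta(\tau^{-1}\log L)$. Then

$$\int\frac{\psi^2}{L^2Q}=\frac{2\pi\tau}{a_1a_2}\int\zeta^2,\qquad\int|\nabla\psi|^2=\frac{2\pi\tau}4\int\zeta^2+O(1).$$

In both cases (A2) holds uniformly in $\tau$. Letting $\tau\to\infty$ and then $\varepsilon\to0$ in (14) gives $\gamma^2\le16H$.

Second, we reduce the constructions to two pointwise estimates. Let $h_0$ be $L+\omega/L$ when $d=2$. When $d\ge3$, let it be $u^2$ or $|t|^{2-d}$. Put $h=\zeta_0h_0+1-\zeta_0$, where $\zeta_0$ is a cutoff with small support that equals one near zero.

Write $\bar r=|x|+N^{-1/2}$. On bounded sets we have $m\ge c\bar r^{2-d}$. Lemma A3 then gives

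$$\varphi*|\nabla h|\le C\bar r^{-1}m,\qquad|\nabla^km|\le C\bar r^{-k}m\quad(k=1,2).$$

With $s=|\theta|+N^{-1/2}$, we can take $\beta=\tilde O(1/s)$ in (4). Replacing $A(\theta)$ by the identity costs $\tilde O(|\theta|/(Ns^2))$. Therefore

$$V(0)-2NR_N=P(\theta)+\frac1N\mathrm E[\Gamma(\theta+z);|z|\le\rho/2]+\tilde O\Big(\frac1{Ns}\Big),\tag{15}$$

where $\Gamma=-4\Delta\sqrt m/\sqrt m$. The middle term is $\tilde O(1/(Ns^2))$. Hence, for $|\theta|\ge N^{-1/5}$, the right side is at least $cN^{-2/5}$.

Suppose that the following estimates hold for $|\theta|\le N^{-1/5}$, $|x|\le2N^{-1/5}$, and large $N$:

$$\Gamma(x)\ge(1-\varepsilon)\frac{4H}{\lambda(x)^2Q(x)}\quad\text{if }\sqrt N|x|\ge Y_\varepsilon,\tag{16}$$

$$\Gamma(x)\ge\frac c{\bar r^2\lambda_N^2}.\tag{17}$$

In (16), $\varepsilon>0$ is arbitrary and $Y_\varepsilon$ is a constant.

For $|\theta|\le N^{-1/3}$, estimate (17) bounds (15) below by $cN^{-1/3}/\log^2N$. For $N^{-1/3}\le|\theta|\le N^{-1/5}$, estimate (16) bounds it below by

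$$(1-o(1))\Big\{Q(\theta)+\frac{4H}{N\lambda(\theta)^2Q(\theta)}\Big\}.$$

If $|\theta|\le N^{-1/4-\varepsilon}$, the second term alone exceeds $N^{-1/2+\varepsilon}$. Otherwise $\lambda(\theta)\le(1+4\varepsilon)\lambda_N$, and we apply the inequality of arithmetic and geometric means. Thus

$$2NG_N\ge(4-o(1))\frac{\sqrt H}{\lambda_N\sqrt N},$$

as required.

Third, we verify (16) and (17). In the stated range, the cutoff $\zeta_0$ changes $m$ and its derivatives by exponentially small amounts. Write $r=|x|$ and $Y=\sqrt Nr$.

Let $d=2$. Since $\Delta(\varphi*L)=-2\pi\varphi$, Lemma A3 gives, for $Y\ge1$,

$$m=L+O(1),\qquad\nabla m=-\frac x{r^2}+O\Big(\frac{Y^{-1}+L^{-1}}r\Big),$$

$$\Delta m=-2\pi\varphi(x)+\frac{\omega''+O(Y^{-1}+L^{-1})}{r^2L}.$$

It follows that

$$\Gamma\ge\frac{1-2\omega''-O(Y^{-1}+L^{-1})}{r^2L^2}.$$

By (13), this proves (16), and it proves (17) for large $Y$. For bounded $Y$, we have $\varphi(x)\ge cN$ and $m\asymp\log N$. The term $\omega/L$ contributes only $O(N/\log N)$ to $\Delta m$. Hence $\Gamma\ge cN/\log N$, which completes (17).

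Let $d\ge3$ and $h_0=u^2$. Estimate (16) follows from Lemma A3 and $-4\Delta u/u=4H/Q$. By homogeneity, $\Gamma/N$ for bounded $Y$ converges uniformly to $-4\Delta\sqrt{m_*}/\sqrt{m_*}$ evaluated at $\sqrt Nx$. Thus $\Delta\sqrt{m_*}<0$ implies (17).

For $h_0=|t|^{2-d}$, the function $\Delta(\varphi*h_0)$ is a negative multiple of $\varphi$. Moreover, $r^2\Gamma\to(d-2)^2$ as $Y\to\infty$. Hence (17) holds, and (16) holds with $H$ replaced by $(d-2)^2\min a_i^2/4$. This proves the lower bound in Theorem 3.5.

Finally, let $\max a_i/\min a_i\to1$. By simplicity of the first eigenvalue and elliptic regularity, the suitably normalized minimizer $\omega$ tends to one in $C^3$. Apply Lemma A3, with $N=1$, to $u^2-|t|^{2-d}$. It shows that $\bar r^2\Gamma$ differs uniformly by $O(\|\omega-1\|_{C^3})$ from the corresponding function for $|t|^{2-d}$. The latter has a positive infimum. Therefore $\Delta\sqrt{m_*}<0$ when the ratio is close to one. ∎

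**Remark 3.3.** Let $\bar a$ and $\underline a$ be the arithmetic and harmonic means of $\sum a_iv_i^2$ over the unit sphere, so that $\bar a=d^{-1}\sum a_i$. The quotient defining $H$ can be computed over any shell that is a fundamental domain for a dilation. Using the homogeneous function $(\sum a_i\theta_i^2)^{(2-d)/4}$ and its level sets, we obtain

$$2\sqrt H\le(d-2)\sqrt{\bar a\,\underline a}.$$

A fixed prior therefore retains at most the fraction $\frac{d-2}d\sqrt{\underline a/\bar a}$ of the gain of Yano and Komaki. This bound tends to zero when $a_3,\dots,a_d\to0$ with $a_1$ and $a_2$ fixed.

## 4 The subminimax problem for the binomial mean

The target model enters our proofs in only two places: the function $f$ in Lemma A1, and expansion (25). For the posterior mean under the loss $\frac12(\hat\theta-\theta)^\top J(\hat\theta-\theta)$ with constant $J$, we take $f(t)=t-\theta$, and (25) is exact. Hence Section 3 also applies to the mean squared error.

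For binomial data, the minimax estimator of Hodges and Lehmann uses the prior $\mathrm{Beta}(\sqrt N/2,\sqrt N/2)$. It satisfies $N\cdot\mathrm{MSE}=\frac14-\frac12N^{-1/2}+O(N^{-1})$.

**Corollary 4.1.** *Let $g_N\ge0$ be nonincreasing. There is a prior with support $[0,1]$ whose posterior means satisfy*

$$\sup_{0\le\theta\le1}N\cdot\mathrm{MSE}_N(\theta)\le\tfrac14-g_N\quad\text{for all large }N$$

*if and only if $\sum g_N^{3/2}<\infty$.*

*Proof.* Take $\Theta=[1/4,3/4]$ and $K=[1/3,2/3]$. Here $V=\theta(1-\theta)$. For $\theta\in K$, the posterior mass outside $\Theta$ has exponentially small expectation under any prior with full support. Restricting the prior to $\Theta$ therefore changes the risk on $K$ by an exponentially small amount. Necessity follows from Theorem 3.3 in the form (5).

For sufficiency, apply Theorem 3.3 to $g_N+N^{-3/4}$, and extend its density by a constant to $[0,1]$. The required bound holds on $K$. The density is Lipschitz and bounded below, and the posterior variance under the uniform prior is $O(1/N)$. Hence the two posterior means differ by $O(1/N)$. Outside $K$, we obtain $N\cdot\mathrm{MSE}\le2/9+O(N^{-1/2})$. ∎

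## 5 Application to binary regression under covariate shift

Consider logistic regression with coefficient vector $\theta$ in a cube centered at zero, and let $K$ be a smaller concentric cube. Each observation consists of a covariate and a binary response. For the data, the covariate is the $i$th coordinate vector, with $i$ uniform on $\{1,\dots,d\}$. For the target, it is $c_i$ times that vector, where $c_i>1$. Then

$$V(\theta)=\sum_ic_i^2\frac{\cosh^2(\theta_i/2)}{\cosh^2(c_i\theta_i/2)},\qquad A(0)=4d\operatorname{diag}(c_i^2).$$

Conditions (C1) and (C2) hold, and $a_i=c_i^2\sqrt{d(c_i^2-1)}$.

The case $d=1$, $c_1=2$ is the example of Yano and Komaki, whose prior gains $4\sqrt3\,N^{-3/2}$. By Theorem 3.3, a fixed prior can maintain the gain $N^{-5/3}/\log N$. It cannot maintain any positive multiple of $N^{-5/3}(\log N)^{-2/3}$.

For $d=2$ and $(c_1,c_2)=(2,3)$, we have $(a_1,a_2)=(4\sqrt6,36)$. The best asymptotic gain that a fixed prior can maintain is then $48\cdot6^{1/4}N^{-3/2}/\log N$.

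## 6 Discussion

Smooth fixed priors do not exhaust what is possible without knowing the sample size. A singularity at the point of largest risk gives a gain of larger order than $N^{-2}$ in every dimension. Under (C1) and (C2), we have determined the attainable sequences for $d=1$, the exact constant for $d=2$, and the exact order for $d\ge3$.

The constant for $d\ge3$ is determined only under the condition $\Delta\sqrt{m_*}<0$. The difficulty is that the shape of the prior at distance $r$ matters twice. It determines the gain at sample size $r^{-4}$, and it affects the first-order risk at sample size $r^{-2}$. We have not decided whether the second effect lowers the constant under strong anisotropy. Unbounded log-likelihoods and maxima on the boundary are also outside our conditions.

## Appendix

The proof of Theorem 3.1 uses two lemmas, on posterior concentration and on posterior moments. A third lemma gives the smoothing estimates used in Section 3.

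We call a quantity *negligible* if it is $O(N^{-k})$ for every $k$, uniformly on $K$. Let $\mathcal E$ be the event

$$\sup_{t\in\Theta}|\nabla^k\ell_N(t)-\mathrm E\nabla^k\ell_N(t)|\le\sqrt N\log N\qquad(k=1,2,3).$$

Hoeffding's inequality on a grid of mesh $1/N$ shows that its complement has negligible probability. Polynomially bounded variables may therefore be restricted to $\mathcal E$, and all bounds on random variables below are understood on $\mathcal E$.

By (C1), $-\mathrm E\ell_N(t)\asymp N|t-\theta|^2$. Thus, on $\mathcal E$, we have $|z|\le\rho/2$ for large $N$, and

$$-C\log^2N-CN|t-\theta|^2\le\ell_N(t)\le C\log^2N-cN|t-\theta|^2.\tag{18}$$

**Lemma A1.** *Under either assumption of Theorem 3.1, the posterior mass of $\{|t-\theta|>\rho\}$ is negligible on $\mathcal E$.*

*Proof.* It suffices to prove

$$\int e^{-CN|t-\theta|^2}\pi(dt)\ge e^{-C'\log^2N}.\tag{19}$$

Indeed, (18) then bounds the mass in question by $\exp(C''\log^2N-c\log^4N)$. Inequality (19) is immediate for a density bounded below. We turn to assumption (i).

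Since $\pi$ has full support, balls of any fixed radius centered in $\Theta$ have prior mass bounded below. By (18), the posterior mass outside $\{|t-\theta|\le\varepsilon\}$ is exponentially small for each fixed $\varepsilon>0$.

Let $\hat p=\langle p(\cdot|t)\rangle$, and define

$$f(t)=J^{-1}\!\int\nabla\log q(y|\theta)\,q(y|t)\,dy,\qquad k(t)=\int\nabla p(x|\theta)\frac{p(x|t)}{\hat p(x)}\,dx .$$

We have $f(\theta)=0$ and $\langle k\rangle=0$. Pinsker's inequality and the risk bound give $\mathrm E|\langle f\rangle|^2\le C/N$.

The posterior is symmetric in the observations. Using this symmetry and one Bayes update, we obtain

$$\mathrm E\big[\nabla\ell_{N+1}(\theta)\cdot\langle f\rangle_{N+1}\big]=(N+1)\,\mathrm E\operatorname{tr}\operatorname{Cov}_N(k,f),\tag{20}$$

where subscripts indicate the sample size of the posterior. The left side is bounded, by the Cauchy–Schwarz inequality.

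On the $\varepsilon$-ball, $\nabla k=I+O(\varepsilon)$ and $\nabla f=\mathrm{Id}+O(\varepsilon)$. For small $\varepsilon$, it follows that

$$\{k(t)-k(t')\}\cdot\{f(t)-f(t')\}\ge c|t-t'|^2$$

on this ball. Express the covariance in (20) through two independent posterior draws. This yields $\mathrm E\operatorname{tr}\operatorname{Cov}_N(t)\le C/N$.

Since $f$ is Lipschitz, we deduce $\mathrm E\langle|f|^2\rangle\le C/N$. Since $|f(t)|\ge|t-\theta|/2$ on the ball, we also have $\mathrm E\langle|t-\theta|^2\rangle\le C/N$.

The divergence from $p(\cdot|\theta)$ to $\hat p$ is at most $C\langle|t-\theta|\rangle^2$. Hence $\Lambda_{N+1}-\Lambda_N\le C/N$, and $\Lambda_N\le C\log N$. The upper bound in (18) now gives

$$\int e^{-cN|t-\theta|^2}\pi(dt)\ge e^{-C\log^2N}$$

for all large $N$. Replacing $N$ by a constant multiple proves (19). ∎

We use an approximate form of Stein's identity. Suppose that $F$ has polynomially bounded $C^2$ norm on $\{|v|\le\rho\}$. Then, up to negligible terms,

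$$\mathrm E[zF(z)]=\frac1NI^{-1}\mathrm E\nabla F(z)+O\Big(N^{-2}\sup_{|v|\le\rho}|\nabla^2F|\Big).\tag{21}$$

To see this, write $z=\sum z_k$. The summands are independent, centered, and $O(1/N)$, with covariance $I^{-1}/N^2$. Expand $F(z)$ around $z-z_k$ in each term $\mathrm E[z_kF(z)]$, and sum.

Let $\Sigma$ be the posterior covariance, $M=\Sigma+ee^\top$, and $\sigma=(\mathrm E|\xi|^2)^{1/2}$. Note that $N\sigma\asymp T_N^{1/2}$.

**Lemma A2.** *Under either assumption of Theorem 3.1,*

$$\mathrm E[ee^\top],\ \mathrm E\Sigma=\frac{I^{-1}}N+\tilde O(N^{-1/2}\sigma+N^{-3/2}),\tag{22}$$

$$\mathrm E[e^{\otimes3}],\ \mathrm E[z\otimes M],\ \mathrm E[e\otimes M]=\tilde O(N^{-1}\sigma+N^{-2}).\tag{23}$$

*Proof.* By Lemma A1, $e=\tilde O(N^{-1/2})$ and $M=\tilde O(N^{-1})$. Also $\mathrm E[zz^\top]=I^{-1}/N$ and $\mathrm E[z^{\otimes3}]=O(N^{-2})$. Substituting $e=z+\xi$ proves the assertions for all second and third moments formed from $e$ and $z$. It remains to treat $\Sigma$.

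Let $\Phi(v)$ be the mean of $t-\theta$ under the probability measure proportional to

$$1\{|t-\theta|\le\rho\}\exp\Big\{N(t-\theta)^\top Iv-\frac N2|t-\theta|_I^2\Big\}\pi(dt).$$

Derivatives of $\Phi$ are given by cumulants of this measure. Hence $\nabla^k\Phi=\tilde O(N^{(k-1)/2})$.

At $v=z$, the exponent differs from $\ell_N(t)$ by $\tilde O(N^{-1/2})$ on the ball. Therefore

$$e=\Phi(z)+\tilde O(N^{-1}),\qquad\Sigma=\frac1N\nabla\Phi(z)I^{-1}+\tilde O(N^{-3/2}).\tag{24}$$

Applying (21) to $\Phi$ gives $\mathrm E\Sigma=\mathrm E[ez^\top]+\tilde O(N^{-3/2})$, which proves (22). Applying it to $v^k\Phi^i(v)$ gives

$$\mathrm E[z^k\Sigma^{ij}]=\mathrm E[z^jz^ke^i]-\frac1N(I^{-1})^{jk}\,\mathrm E[e^i]+\tilde O(N^{-2}).$$

Since $|\mathrm Ee|\le\sigma$, this proves (23). ∎

*Proof of Theorem 3.1.* Write $q_\pi/q(\cdot|\theta)=1+v$. Lemma A1 gives, uniformly in $y$,

$$v=\frac{\nabla q}q\cdot e+\frac12\operatorname{tr}\Big(\frac{\nabla^2q}qM\Big)+\tilde O(N^{-3/2}).$$

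Since $\int qv=0$, the loss equals $\int q(v^2/2-v^3/3)+\tilde O(N^{-2})$. Its cubic terms are linear in $e^{\otimes3}$ and $e\otimes M$. By (23),

$$2NR_N=V+2N\mathrm E[z^\top J\xi]+N\mathrm E[\xi^\top J\xi]+\tilde O(\sigma+N^{-1}).\tag{25}$$

Let $b=\mathrm E\xi=\mathrm E\langle t\rangle-\theta$. Differentiation under the expectation gives $\nabla b=\mathrm E[\xi\,\nabla\ell_N(\theta)^\top]$. Hence

$$N\mathrm E[z^\top J\xi]=\operatorname{tr}(I^{-1}J\nabla b)=N^{-1}\operatorname{div}(Aw_N)+O(\sigma).$$

This proves (1). The same calculation with $q=p$ proves (2).

For (3), differentiate $\Lambda_{N+1}$ and use the symmetry of the observations. Terms that do not involve $x_{N+1}$ are orthogonal to its score, so

$$-\nabla\Lambda_{N+1}=(N+1)\,\mathrm E\int\nabla p(x|\theta)\log\frac{\hat p(x)}{p(x|\theta)}\,dx .$$

Expanding the logarithm as above, we find that the integral is

$$Ie+B_1[\Sigma]+B_2[ee^\top]+\tilde O(N^{-3/2}),$$

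where the linear maps $B_1$ and $B_2$ depend only on $\theta$. Equation (22) now gives (3).

We turn to (ii). Put $W=\langle\nabla\log h\rangle$. Integration by parts gives $\langle\nabla\ell_N\rangle=-W$, up to a boundary term that is negligible by (18).

Let $Z=\nabla^2\ell_N(\theta)+NI$ and $\Omega=N^{-1}\mathrm E\nabla^3\ell_N(\theta)$. Taylor expansion of $\nabla\ell_N$ yields

$$NI\xi=W+Ze+\frac N2\Omega[M]+\tilde O(N^{-1/2}).\tag{26}$$

Put $W_0(v)=\nabla\log m(\theta+v)$. The approximation of the likelihood used in (24), applied to the integrals of both $h$ and $\nabla h$, gives

$$W=W_0(z)+\tilde O(\beta N^{-1/2}).$$

Differentiating the Gaussian kernel gives $\nabla^kW_0=\tilde O(\beta N^{k/2})$ on $\{|v|\le\rho\}$ for $k\le2$. In both estimates, the Gaussian tails beyond distance of order $\rho$ are negligible, because $h$ is bounded below.

It follows from (26) that $NI\xi=W_0(z)+\tilde O(1)$. Hence $\sigma=\tilde O(\beta/N)$, and

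$$N\mathrm E[\xi^\top J\xi]=N^{-1}\mathrm E|W_0(z)|_A^2+\tilde O(\beta/N).$$

Independence and centering give $\mathrm E[z\otimes Z\otimes z]=O(N^{-1})$. Thus $\mathrm E[z\otimes Ze]=\tilde O(\beta/N)$. By (23), $N\mathrm E[z\otimes M]=\tilde O(\beta/N)$ as well. Equations (26) and (21) therefore give

$$N\mathrm E[z^\top J\xi]=N^{-1}\mathrm E\operatorname{tr}\{A\nabla W_0(z)\}+\tilde O(\beta/N).$$

Since $2\operatorname{tr}(A\nabla W_0)+|W_0|_A^2=-\Gamma_A$, substitution in (25) proves (4). ∎

**Lemma A3.** *Let $0\le\nu<d$, and let $\mu(r)$ be either $1$ or $1/\log(2+1/r)$. Suppose that $|\nabla^kF(t)|\le|t|^{-\nu-k}\mu(|t|)$ for $t\ne0$ and $k\le3$. Put $r=|x|$ and $\bar r=r+N^{-1/2}$. Then, for $k\le2$,*

$$|\nabla^k(\varphi*F)(x)|\le C\bar r^{-\nu-k}\mu(\bar r).$$

*If $\sqrt Nr\ge1$, then also*

$$|\nabla^k(\varphi*F-F)(x)|\le C(\sqrt Nr)^{-1}r^{-\nu-k}\mu(r).$$

*Proof.* For $\sqrt Nr\le1$, put the derivatives on $\varphi$ and rescale. The resulting integral converges because $\nu<d$.

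For $\sqrt Nr\ge1$, split $F$ smoothly into a part supported in $\{|t-x|\le r/2\}$ and a part supported in $\{|t-x|\ge r/4\}$. For the first part, put the derivatives on $F$ and apply the mean value theorem. This gives the stated error.

For the second part, put the derivatives on $\varphi$. Its contribution is at most

$$CN^{(d+k)/2}e^{-cNr^2}r^{d-\nu}\mu(r),$$

which is also within the stated error. ∎
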